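# Bayes Oracle Clustering with Weakly Separated Binary Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Gu and Dunson proposed latent class regression with a layer of binary attributes as a remedy for the breakdown of Bayesian clustering in high dimensions. Their oracle theorem asserts that, for a fixed sample size $N$ and dimension $p\to\infty$, the posterior of the latent classes converges to the posterior given the true attributes. It assumes that the average response is nearly logit-linear in the attributes and well separated across profiles. We show that the assertion needs a condition on the prior: under their default prior it has counterexamples for every admissible $N$. We then prove a stronger conclusion when the coefficients receive a Dirichlet process prior. No linearity is assumed. For bounded coefficients and fixed $N$, the expected total variation distance to the oracle is at most $p^{C}\exp(-cS_p^2/p)$, where $S_p$ is, apart from a few small designs, the least squared distance between the logit vectors of two profiles. Thus $S_p$ of order $\sqrt{p\log p}$ suffices, whereas the earlier assumptions force order $p$. The exponent is minimax optimal up to a constant, and no procedure is uniformly consistent unless $S_p/\sqrt p\to\infty$. We also recover the oracle property for the default prior under sufficient replication, and extend it to exponentially large $N$ for a truncated Dirichlet process prior.

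## 1 Introduction

Ecological surveys, sequencing studies and questionnaires often record many binary variables on a modest number of samples. A common aim is to cluster the samples and quantify the uncertainty. Bayesian mixture models can do this poorly when the dimension $p$ is large compared with the sample size $N$. Chandra et al. (2023) showed that, with $N$ fixed and $p\to\infty$, the posterior of a Gaussian mixture can settle on one cluster or on $N$ singletons whatever the truth. They proposed clustering latent factors instead, and compared the result with the posterior of an oracle who observes those factors. Convergence to this benchmark is the *Bayes oracle clustering property*. Their result for Gaussian factor mixtures requires the Gram matrix of the loadings, divided by $p$, to have a positive definite limit.

Zhou, Gu and Dunson (2025), henceforth ZGD, carried this program to binary data. Their model, BLIP, places $q$ binary attributes between a covariate-dependent class and the responses. Their oracle theorem assumes that all $2^q$ attribute profiles occur. It also assumes that the logit of the average success probability is close to an affine function of the profile with well separated values. This second assumption excludes weak signals, and also strong signals whose positive and negative effects cancel. No rate of convergence is given.

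Other work on recovering binary attributes concerns point estimators. Gu and Xu (2023) study joint maximum likelihood when $N$ and $p$ both diverge and many variables depend on a single attribute. CRYSTAL (2026) is a spectral method based on the parallelotope formed by the profile means. A good estimator does not, however, imply a good posterior. At fixed $N$ the coefficients are incidental parameters (Neyman and Scott, 1948), and their prior does not wash out; Ma and Liu (2022) describe a related failure in Gaussian factor models. The classical remedy is to learn the distribution of the incidental parameters (Kiefer and Wolfowitz, 1956), and Dirichlet process priors over species coefficients are used in ecology (Taylor-Rodríguez et al., 2017; Sollmann et al., 2021). This raises an identification problem. After transposing the data, the attribute matrix becomes the loading matrix of a logistic factor model with an unrestricted latent law, and Cui and Xu (2026) show that real-valued loadings are then almost never identified.

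We show that binary attribute matrices containing every profile are identified in this setting when $q\ge3$, by explicit inequalities between the probabilities of response patterns. Our results on the oracle property are as follows.

1. The oracle theorem of ZGD is false for their default prior (Proposition 1).
2. Under hierarchical priors the property holds without the linearity assumption. For the Dirichlet process we obtain a finite-sample bound that allows vanishing signals (Theorem 1).
3. The exponent in this bound is minimax optimal up to a constant (Theorem 2).
4. For strong signals and balanced profiles, the default prior works once $N$ exceeds a constant. A truncated Dirichlet process prior works for all $N\le e^{cp}$ (Theorem 3).

Several tools are borrowed. Comparison with the average marginal law comes from compound decision theory (Datta, 1991; Jiang and Zhang, 2009; Ignatiadis and Kankanala, 2026). Our prior mass and contraction arguments follow Ghosal and van der Vaart (2001, 2007). Inequalities for pattern probabilities in Rasch mixtures go back to Cressie and Holland (1983). That subset sums determine real numbers up to sign is known; see Ciprietti and Glaudo (2023) and Glaudo and Kravitz (2023) for general versions.

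Section 2 describes the model and priors, Section 3 states the results, and Section 4 discusses their limits. Appendix A explains the main idea, and Appendices B–E contain the proofs.

**Notations.** We write $\sigma(x)=1/(1+e^{-x})$ and $\mathcal C=\{0,1\}^q$. A *symmetry* of $\mathcal C$ is a permutation of the coordinates followed by flips of some of them. For $b=(b_0,\dots,b_q)$, let $\theta_b(u)=b_0+\sum_jb_ju_j$, viewed as a vector in the Euclidean space $\mathbb R^{\mathcal C}$. Note that $|\theta_b(u)|\le\|b\|_1$. The mean of $F$ under a law $P$ is $PF$. Positive constants $c,C$ may change from line to line.

## 2 Model Formulation

In BLIP, sample $n$ has a class $z^{(n)}\in\{1,\dots,d\}$, drawn from a multinomial logistic regression on covariates $x^{(n)}$ with parameter $\Gamma$. Its attributes and responses are generated by
$$
w_j^{(n)}\mid z^{(n)}\overset{ind}\sim \mathrm{Bernoulli}(\alpha_{j,z^{(n)}}),\qquad
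y_i^{(n)}\mid w^{(n)}\overset{ind}\sim \mathrm{Bernoulli}\big(\sigma(\theta_{b_i}(w^{(n)}))\big).
$$
Here $b_i=(\beta_{i,0},\,g_i\circ\beta_i)$, where $g_i\in\{0,1\}^q$ and $(\beta_{i,0},\beta_i)$ are the $i$th rows of matrices $G$ and $B$, and $\circ$ is the entrywise product.

Let $X,Z,W,Y$ collect the covariates, classes, profiles and responses. Let $Y_i\in\{0,1\}^N$ be the responses to variable $i$, and let $P_{W,b}$ be the law of $Y_i$ given $W$ and $b_i=b$. The likelihood with $G,B$ integrated out is $m(Y\mid W)$.

As in ZGD, the matrices $A=(\alpha_{j,h})$, $\Gamma$, $G$ and $B$ are independent a priori, and the $\alpha_{j,h}$ are i.i.d. on $(0,1)$ and symmetric about $1/2$. We consider three specifications within this class.

* **The default prior** of ZGD has uniform $\alpha_{j,h}$, Gaussian $\Gamma$, and i.i.d. $N(0,1)$ entries in $B$. It draws $g_{i,j}\sim\mathrm{Bernoulli}(\sigma(\vartheta_{j,0}+\vartheta_j^\top t_i))$ with standard Gaussian hyperparameters $\vartheta$. We take the meta covariates $t_i$ to be uniformly bounded.
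* **A hierarchical prior** draws $g_{i,j}\sim\mathrm{Bernoulli}(\psi_j)$ independently given i.i.d. uniform $\psi_j$. The rows of $B$ are i.i.d. from a random distribution $H\sim\Pi$.
* **The Dirichlet process prior** is the hierarchical prior with $\Pi=\mathrm{DP}(MH_0)$ (Ferguson, 1973). We require $H_0$ to have a density bounded away from zero on $\{\|b\|_1\le L+1\}$, with $L$ as in the theorems below. The choice $H_0=N(0,I)$ works for every $L$ and leaves the marginal prior of each row of $B$ unchanged.

The data are generated from fixed $W_*$ and $b_1^*,b_2^*,\dots$. We write $\mathbb P_*$ and $\mathbb E_*$ for their law and expectation, and $\theta_i^*=\theta_{b_i^*}$. The symbol $\mathbb P$ refers to the Bayesian model.

## 3 Limiting Behavior of the Clustering Posterior

### 3.1 Bayes Oracle Clustering Probability

The oracle law is $\mathbb P(Z\in\cdot\mid X,W_*)$. We study
$$
\mathrm{TV}=\big\|\mathbb P(Z\in\cdot\mid X,Y)-\mathbb P(Z\in\cdot\mid X,W_*)\big\|_{\mathrm{TV}}.
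$$
Let $\mathcal W(W_*)$ be the set of matrices obtained by applying one symmetry to every row of $W_*$.

If class $h$ has $N_h$ members, of which $k_{jh}$ have attribute $j$, then
$$
\mathbb P(W\mid Z)=\prod_{j,h}\mathbb E\big[\alpha^{k_{jh}}(1-\alpha)^{N_h-k_{jh}}\big].
$$
As ZGD observed, this is constant on $\mathcal W(W_*)$. By Jensen's inequality it is at least $a^{Nq}$, where $a=\mathbb E\min(\alpha,1-\alpha)\in(0,1/2]$. Since $Z$ and $Y$ are independent given $X$ and $W$, we obtain
$$
\mathrm{TV}\le\mathbb P(W\notin\mathcal W(W_*)\mid X,Y),\qquad \mathbb P(W\mid X)\ge a^{Nq}. \tag{1}
$$

We retain the first assumption of ZGD.

**Assumption 1.** Every profile in $\mathcal C$ is a row of $W_*$.

Their other two assumptions require $\upsilon_0,\upsilon,\delta$ and a known $\tau^*$ such that
$$
\max_{u\in\mathcal C}\limsup_{p\to\infty}\Big|\operatorname{logit}\Big(\frac1p\sum_{i=1}^p\sigma(\theta_i^*(u))\Big)-\upsilon_0-\upsilon^\top u\Big|<\delta,\qquad
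\min_{0\ne k\in\{-2,\dots,2\}^q}|k^\top\upsilon|\ge\tau^*>8\delta. \tag{2}
$$
The theorem in their Section 4.3 asserts that Assumption 1 and (2) give $\mathrm{TV}\to0$ almost surely, for fixed $N$ and every prior in the class above.

### 3.2 Collapse under the Default Prior

**Proposition 1.** *Use the default prior with $d\ge2$. Fix $W_*$ satisfying Assumption 1 and any $\upsilon\in\mathbb R^q$, and let $b_i^*=(\upsilon_0,\upsilon)$ for all $i$. If $\upsilon_0$ is sufficiently negative, then almost surely the posterior probability that every entry of $W$ equals one tends to $1$, and $\mathrm{TV}$ has a positive limit.*

With $\upsilon=(1,3,\dots,3^{q-1})$, condition (2) holds with $\tau^*=1$ and $\delta=1/9$. Proposition 1 is therefore a counterexample. In ecological terms, a large collection of rare species makes all sites look identical to the posterior.

The gap in ZGD's proof is a lemma in their Supplement E that gives $\mathcal W(W_*)$ posterior probability exactly one at finite $p$. This cannot hold, since every $W$ has positive prior probability and positive likelihood.

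### 3.3 The Oracle Property under Hierarchical Priors

For $L>0$, define the separation
$$
S_p=\min_{u\ne v\in\mathcal C}\ \sum_{i\le p:\ \|b_i^*\|_1\le L}\big(\theta_i^*(u)-\theta_i^*(v)\big)^2. \tag{3}
$$
One family of small designs needs a convention. *If $q\le2$ and some profile occurs exactly once*, then $S_p$ denotes the minimum of (3) and
$$
D_p=\min_{u\neq v}\Big|\sum_{i\le p}\big\{\sigma(\theta_i^*(u))-\sigma(\theta_i^*(v))\big\}\Big|.
$$
To see why, take $q=1$ and $N=2$, and let the success probabilities alternate between $(\frac12,\frac14)$ and $(\frac12,\frac34)$. Then (3) is of order $p$, yet the average law of the $Y_i$ is uniform for even $p$, as it could be if the samples shared a profile.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Under the Dirichlet process prior, if $\|b_i^*\|_1\le L$ for all $i$, then for all $N$ and $p$,*
$$
\mathbb E_*\mathrm{TV}\le\exp\Big(CN^{q+1}\log(Np)-c\,\frac{S_p^2}{p}\Big).
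$$
*Here $c$ depends only on $q$ and $L$, and $C$ also on the prior. In particular, for each fixed $N$ there is $C'$ such that $\mathrm{TV}\to0$ almost surely whenever $S_p\ge C'\sqrt{p\log p}$ for all large $p$.*

*(ii) Consider any hierarchical prior for which $\Pi$ has full weak support, and let the $b_i^*$ be arbitrary. If $N$ is fixed and $\liminf_pS_p/p>0$ for some $L$, then $\limsup_pp^{-1}\log\mathrm{TV}<0$ almost surely.*

These conditions on the signal are much weaker than (2). Under (2), the logits of the average probabilities are eventually bounded and at least $6\delta$ apart, so $D_p\ge cp$. For bounded coefficients, Cauchy–Schwarz shows that (3) is at least $16D_p^2/p$. Hence (2) forces $S_p\asymp p$. The same holds for large $L$ when the empirical laws of the $b_i^*$ are merely tight, because the omitted terms contribute an arbitrarily small multiple of $p$ to the sums defining $D_p$.

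For $q\ge3$, Theorem 1 covers two natural situations that (2) excludes. The first is a data set in which only $p^{0.51}$ variables distinguish the profiles. The second is i.i.d. centered Gaussian coefficients, for which every profile has limiting average success probability $1/2$. The theorem also needs no variables that depend on a single attribute, and no rank condition on the coefficients.

### 3.4 Optimality

Let $\mathcal R_p(s)$ be the minimax risk, in expected total variation distance, for estimating the oracle law from $X$ and $Y$. The infimum is over all procedures, Bayesian or not. The supremum is over all truths that satisfy Assumption 1, $\max_i\|b_i^*\|_1\le L$ and $S_p\ge s$.

**Theorem 2.** *Fix $q\ge3$, $N\ge2^q$, $d\ge2$, $L$ and $X$, and let the $\alpha_{j,h}$ be uniform. There are $c_0,c,C>0$ such that*
$$
c\,e^{-Cs^2/p}\le\mathcal R_p(s)\le C\,e^{-cs^2/p}\qquad\text{for all }0<s\le c_0p.
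$$

In this range, $\mathcal R_p(s_p)\to0$ if and only if $s_p/\sqrt p\to\infty$. The Dirichlet process posterior therefore reaches the threshold up to a factor $\sqrt{\log p}$. Beyond that point its error exponent has the optimal order, without any knowledge of $S_p$.

### 3.5 Growing Sample Sizes

**Theorem 3.** *Fix $q,L,\Delta,\rho>0$, and let the $\alpha_{j,h}$ be uniform. Suppose that $\max_i\|b_i^*\|_1\le L$, that $S_p\ge\Delta p$, and that every profile occurs at least $\rho N$ times. There are constants $c,C,N_0$, independent of $N$ and $p$, such that $\mathbb E_*\mathrm{TV}\le Ce^{-cp}$ in each of the following cases:*

*(i) the default prior, with $N_0\le N\le p$;*

*(ii) the Dirichlet process prior with $H_0$ of bounded support, with $N\le e^{cp}$.*

Part (i) restores the conclusion of ZGD for their own prior at every fixed $N\ge N_0$, with an exponential rate and without (2). Proposition 1 shows that $N_0$ cannot be chosen independently of $L$ and $\Delta$.

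## 4 Discussion

A latent attribute layer does not by itself protect the posterior when $N$ is small and $p$ is large. Protection comes from learning the distribution of the coefficients, or from having enough samples to learn each coefficient.

Several questions remain. We do not know whether the factor $\sqrt{\log p}$ is necessary for the Dirichlet process posterior. Assumption 1 still requires $N\ge2^q$, and our constants deteriorate quickly with $q$. Finally, the proof of Theorem 1 uses exchangeability of the variables under the prior, so it does not cover meta covariates.

## A Intuition behind the Theorems

Consider four samples whose profiles form a square. Their logits satisfy $\theta(00)+\theta(11)=\theta(10)+\theta(01)$. Among the three ways of splitting the samples into a pair of successes and a pair of failures, the split into diagonals is then the least likely, whatever the coefficients. This inequality is linear in the law of the responses, so it survives any mixing over coefficients. A wrong arrangement of the profiles predicts the opposite inequality.

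Lemma C.2 extends this idea to every wrong $W$. It provides a bounded statistic whose sum over variables has true mean at least of order $S_p$, and nonpositive mean under $W$. The fluctuations of the sum are of order $\sqrt p$, which explains the threshold. The hierarchical prior ensures that $W_*$ fits the average law of the data at a small cost.

## B Collapse under the Default Prior

Write $\mathbf 1$ for an all-ones array, and let $\|t_i\|_2\le T$. If $\|\vartheta_j\|_2\le1$ and $\vartheta_{j,0}\ge T+\log(2pq)$ for all $j$, then $G=\mathbf 1$ with conditional probability at least $1/2$. Hence the default prior satisfies
$$
\mathbb P(G=\mathbf 1)\ge\exp\{-C\log^2(2p)\}. \tag{4}
$$

**Proof of Proposition 1.** Let $m_{W,g}$ be the law of $Y_i$ given $W$ and $g_i=g$, with the Gaussian coefficients integrated out. Put $f(s)=\mathbb E\,\sigma(\sqrt s\,\zeta)^N$, where $\zeta\sim N(0,1)$. Since $N\ge2$, the function $\sigma(x)^N+\sigma(-x)^N$ is strictly increasing in $|x|$, so $f$ is strictly increasing.

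The logit of sample $n$ is centered Gaussian with variance $1+g^\top w^{(n)}$. For $W\ne\mathbf 1$ and every $g$, Hölder's inequality gives
$$
m_{W,g}(0)\le\prod_nf(1+g^\top w^{(n)})^{1/N}\le h':=f(q)^{1/N}f(q+1)^{1-1/N}.
$$
On the other hand, $h:=m_{\mathbf 1,\mathbf 1}(0)=f(q+1)>h'$.

Let $\mu=\min_ym_{\mathbf 1,\mathbf 1}(y)>0$, and let $e_p$ be the fraction of indices $i\le p$ with $Y_i\ne0$. For $W\ne\mathbf 1$,
$$
\frac{m(Y\mid W)}{m(Y\mid\mathbf 1)}\le\frac{\big\{(h'/h)^{1-e_p}\mu^{-e_p}\big\}^p}{\mathbb P(G=\mathbf 1)}.
$$
Almost surely $e_p\to1-P_{W_*,(\upsilon_0,\upsilon)}(0)$, and this limit tends to $0$ as $\upsilon_0\to-\infty$. The numbers $h,h',\mu$ do not depend on $\upsilon_0$. For sufficiently negative $\upsilon_0$, the ratio therefore tends to zero by (4). The posterior of $W$ concentrates on $\mathbf 1$, and that of $Z$ converges to $\mathbb P(Z\in\cdot\mid X,W=\mathbf 1)$.

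It remains to distinguish this law from the oracle law. Let $k_j$ count the samples that agree with sample 1 on attribute $j$, including sample 1. Beta integrals give
$$
\frac{\mathbb P(W\mid Z=(2,1,\dots,1))}{\mathbb P(W\mid Z=(1,\dots,1))}=\prod_{j=1}^q\frac{N+1}{2k_j}.
$$
Every $k_j$ equals $N$ for $W=\mathbf 1$, and every $k_j$ is smaller than $N$ for $W_*$. Both values of $Z$ have positive prior probability, so the two laws differ. ∎

## C The Oracle Property under Hierarchical Priors

### C.1 Proof of Theorem 1

We use three lemmas, proved in Section C.2. For a map $\varphi:\mathcal C\to\mathcal C$, define the subspace $V_\varphi=\{\theta_b\circ\varphi:b\in\mathbb R^{q+1}\}$ of $\mathbb R^{\mathcal C}$.

**Lemma C.1.** *There is $\kappa_0=\kappa_0(q)>0$ with the following property. For every $\varphi$ that is not a symmetry, there are $u\ne v$ such that*
$$
\operatorname{dist}(\theta_b,V_\varphi)^2\ge\kappa_0\big(\theta_b(u)-\theta_b(v)\big)^2\qquad\text{for all }b.
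$$

Write $P_i=P_{W_*,b_i^*}$ and $\bar P=p^{-1}\sum_{i\le p}P_i$.

**Lemma C.2.** *Let Assumption 1 hold. There is $\kappa=\kappa(q,L)>0$ such that every $W\notin\mathcal W(W_*)$ admits a function $F:\{0,1\}^N\to[-1,1]$ with*
$$
P_{W,b}F\le0\ \text{ for all }b\in\mathbb R^{q+1},\qquad\sum_{i=1}^pP_iF\ge\kappa S_p.
$$
*If $q\ge3$, then $F=F_{W_*,W}$ depends only on $W_*$ and $W$.*

**Lemma C.3.** *For every $Y$, we have $m(Y\mid W_*)\ge e^{-r}\prod_i\bar P(Y_i)$ with a deterministic $r\ge0$. One can take $r=CN^{q+1}\log(Np)$ in case (i) of Theorem 1, and $r=o(p)$ in case (ii).*

**Proof of Theorem 1.** Fix $W\notin\mathcal W(W_*)$ and take $F$ from Lemma C.2. Put $t=\kappa S_p/2$ and $\Omega_W=\{\sum_iF(Y_i)\ge t\}$. Hoeffding's inequality gives $\mathbb P_*(\Omega_W^c)\le e^{-t^2/(2p)}$.

Given $H$ and $\psi$, the $b_i$ are i.i.d. Thus $m(Y\mid W)$ is an average of products $\prod_iQ(Y_i)$, where each $Q$ is a mixture of the laws $P_{W,b}$. In particular $QF\le0$. With $\lambda=t/p$,
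$$
\mathbb E_*\Big[1_{\Omega_W}\prod_i\frac{Q(Y_i)}{\bar P(Y_i)}\Big]
\le e^{-\lambda t}\prod_iP_i\Big[\frac{Q}{\bar P}e^{\lambda F}\Big]
\le e^{-\lambda t}\big(Q[e^{\lambda F}]\big)^p
\le e^{-t^2/(2p)}.
$$
The second step is the arithmetic–geometric mean inequality together with $p^{-1}\sum_iP_i=\bar P$. The third is Hoeffding's lemma, which gives $Q[e^{\lambda F}]\le e^{\lambda^2/2}$.

By (1) and Lemma C.3,
$$
\mathbb P(W\mid X,Y)\le1_{\Omega_W^c}+1_{\Omega_W}\,a^{-Nq}e^r\,\mathbb P(W\mid X)\frac{m(Y\mid W)}{\prod_i\bar P(Y_i)}.
$$
Take expectations, sum over the at most $2^{Nq}$ matrices $W\notin\mathcal W(W_*)$, and use (1) again. This yields
$$
\mathbb E_*\mathrm{TV}\le2a^{-Nq}\exp\Big(r-\frac{\kappa^2S_p^2}{8p}\Big). \tag{5}
$$

This proves the bound in (i). If $S_p\ge C'\sqrt{p\log p}$ with $C'$ large, the bound is summable in $p$, so $\mathrm{TV}\to0$ almost surely. In case (ii), the right side of (5) is eventually at most $e^{-cp}$. Markov's inequality and the Borel–Cantelli lemma then give $\mathrm{TV}\le e^{-cp/2}$ for all large $p$, almost surely. ∎

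### C.2 Proofs of Auxiliary Lemmas for Theorem 1

**Proof of Lemma C.1.** We first show that if $\theta_b=\theta_{b'}\circ\varphi$ and $\theta_b$ is injective, then $\varphi$ is a symmetry. Under these hypotheses $\varphi$ is a bijection, and $\theta_{b'}$ is injective with the same range as $\theta_b$. After composing with symmetries on both sides, we may assume $0<b_1<\dots<b_q$ and $0<b_1'<\dots<b_q'$.

Comparing minima gives $b_0=b_0'$. Suppose $b_j=b_j'$ for all $j\le k$, where $k<q$. The two functions then agree on the face $\{u:u_j=0\text{ for }j>k\}$. Delete the image of this face from the common range. The smallest remaining value is both $b_0+b_{k+1}$ and $b_0'+b_{k+1}'$. By induction $b=b'$, and injectivity makes $\varphi$ the identity. This proves the claim.

Now suppose $\varphi$ is not a symmetry. By the claim, the linear space $U=\{b:\theta_b\in V_\varphi\}$ is covered by the finitely many hyperplanes $\{b:\theta_b(u)=\theta_b(v)\}$ with $u\ne v$. A real vector space is not a finite union of proper subspaces, so $U$ lies in one of these hyperplanes.

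The space $U$ is the kernel of the linear map sending $b$ to the projection of $\theta_b$ on $V_\varphi^\perp$. The functional $b\mapsto\theta_b(u)-\theta_b(v)$ vanishes on $U$, so it factors through this map. This gives the inequality with a constant depending on $\varphi$, and there are finitely many $\varphi$. ∎

**Proof of Lemma C.2.** Choose for each $u\in\mathcal C$ a sample $n(u)$ with true profile $u$. For $s\in\{\pm1\}^{\mathcal C}$, let $I_s(y)$ indicate that the vector $(2y^{(n(u))}-1)_{u\in\mathcal C}$ equals $s$ or $-s$. If these responses are independent with arbitrary logits $\theta\in\mathbb R^{\mathcal C}$, then
$$
\mathbb E\,I_s=\frac{2\cosh(\langle s,\theta\rangle/2)}{\prod_u2\cosh(\theta(u)/2)}. \tag{6}
$$

Let $\chi_J(u)=(-1)^{\sum_{j\in J}u_j}$ for $J\subset\{1,\dots,q\}$. These vectors are orthogonal with squared norm $2^q$. Those with $|J|\ge2$ span the orthogonal complement of the affine functions. For $|J|\ge2$ and every $b$, equation (6) and the bound $\cosh x-1\ge x^2/2$ therefore give
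$$
P_{W_*,b}(I_s-I_{\chi_J})\ge\kappa_1\langle s,\theta_b\rangle^2\,1\{\|b\|_1\le L\},\qquad
\kappa_1=\tfrac14\{2\cosh(L/2)\}^{-2^q}. \tag{7}
$$

*Case 1: samples with different true profiles always have different profiles in $W$.* The $2^q$ true groups then use disjoint nonempty sets of profiles in $W$, so each uses exactly one. Hence $w^{(n)}=\varphi(w_*^{(n)})$ for a bijection $\varphi$. This bijection is not a symmetry, which also forces $q\ge2$. Let $F$ be the average of $I_{\chi_J\circ\varphi}-I_{\chi_J}$ over all $J$ with $|J|\ge2$.

Under $P_{W,b}$ the chosen samples have logits $\theta_b\circ\varphi$, and $\langle\chi_J\circ\varphi,\theta_b\circ\varphi\rangle=0$. Since $\cosh$ is minimized at zero, (6) gives $P_{W,b}F\le0$.

The vectors $\chi_J\circ\varphi$ with $|J|\ge2$ form an orthogonal basis of $V_\varphi^\perp$. Therefore
$$
\sum_{|J|\ge2}\langle\chi_J\circ\varphi,\theta_b\rangle^2=2^q\operatorname{dist}(\theta_b,V_\varphi)^2.
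$$
There are fewer than $2^q$ such $J$, so (7) and Lemma C.1 give $\sum_iP_iF\ge\kappa_0\kappa_1S_p$.

*Case 2: some samples $n,m$ have true profiles $u\ne v$, but $w^{(n)}=w^{(m)}$.*

Suppose first that $q\ge3$, and choose $n(u)=n$ and $n(v)=m$. There is $J$ with $|J|\ge2$ and $\chi_J(u)\ne\chi_J(v)$. Indeed, if $u$ and $v$ agree in some coordinate, pair it with a coordinate where they differ. Otherwise take any three coordinates.

Obtain $s$ from $\chi_J$ by exchanging its values at $u$ and $v$, and put $F=I_s-I_{\chi_J}$. Under $P_{W,b}$ samples $n$ and $m$ have equal logits, so $P_{W,b}F=0$ by (6). Moreover,
$$
|\langle s,\theta_b\rangle|=|\langle s-\chi_J,\theta_b\rangle|=2|\theta_b(u)-\theta_b(v)|.
$$
Thus (7) gives $\sum_iP_iF\ge4\kappa_1S_p$.

Suppose next that $q\le2$ and every profile occurs at least twice. Take further samples $n',m'$ with true profiles $u,v$, and put $F=(y^{(n)}-y^{(m)})(y^{(n')}-y^{(m')})$. By independence, $P_{W,b}F=0$ and $P_iF=\{\sigma(\theta_i^*(u))-\sigma(\theta_i^*(v))\}^2$. Hence $\sum_iP_iF\ge\sigma'(L)^2S_p$.

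In the remaining case, take $F=\pm(y^{(n)}-y^{(m)})$. Again $P_{W,b}F=0$, and one of the two signs gives $\sum_iP_iF\ge D_p\ge S_p$. ∎

**Proof of Lemma C.3.** Let $Q_H=\int P_{W_*,b}\,H(db)$. Since $\mathbb P(G=\mathbf 1)=(p+1)^{-q}$,
$$
m(Y\mid W_*)\ge(p+1)^{-q}\int\prod_iQ_H(Y_i)\,\Pi(dH). \tag{8}
$$

*Case (i).* The probability $P_{W_*,b}(y)$ depends on $y$ only through $\sum_ny^{(n)}(1,w_*^{(n)})\in\{0,\dots,N\}^{q+1}$. These laws therefore lie in an affine space of dimension less than $(N+1)^{q+1}$. By Carathéodory's theorem, $\bar P=\sum_{k=1}^K\lambda_kP_{i_k}$ with positive weights and $K\le(N+1)^{q+1}$. Put $v_k=\lambda_k/(\lambda_k+\dots+\lambda_K)$, so that $\lambda_k=v_k\prod_{l<k}(1-v_l)$.

By Sethuraman (1994), we may write $H=\sum_kV_k\prod_{l<k}(1-V_l)\,\delta_{\xi_k}$ with independent $V_k\sim\mathrm{Beta}(1,M)$ and $\xi_k\sim H_0$. Set $h=1/(2Kp)$, and consider the event that, for all $k\le K$,
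$$
(1-h)v_k\le V_k\le(1-h)v_k+h,\qquad\|\xi_k-b_{i_k}^*\|_1\le\frac1{Np}.
$$
Each interval has probability at least $\min(Mh,h^M)$, and each ball has probability at least $c(Np)^{-q-1}$. The event therefore has probability at least $\exp\{-CN^{q+1}\log(Np)\}$.

On this event $1-V_k\ge(1-h)(1-v_k)$, so the $k$th weight of $H$ is at least $(1-h)^K\lambda_k$. A Bernoulli log-likelihood is 1-Lipschitz in its logit, so $P_{W_*,\xi_k}\ge e^{-1/p}P_{i_k}$ pointwise. Consequently
$$
\prod_iQ_H(Y_i)\ge(1-h)^{Kp}e^{-1}\prod_i\bar P(Y_i)\ge\frac1{2e}\prod_i\bar P(Y_i).
$$
Together with (8), this proves the claim.

*Case (ii).* The set $\mathcal M$ of all $Q_H$ is convex, and it contains $\bar P$ and the uniform law $P_{W_*,0}$. Fix $\epsilon\in(0,1)$. Cover $\mathcal M$ by finitely many open sup-norm balls of radius $\epsilon2^{-N-1}$ with centers in $\mathcal M$. The map $H\mapsto Q_H$ is weakly continuous, so by full support $Q_H$ falls in each ball with positive probability. Let $c_\epsilon$ be the least of these probabilities. It does not depend on $p$.

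One ball contains $(1-\epsilon)\bar P+\epsilon P_{W_*,0}$, and every $Q$ in that ball satisfies $Q\ge(1-\epsilon)\bar P$. Thus (8) gives
$$
m(Y\mid W_*)\ge(p+1)^{-q}c_\epsilon(1-\epsilon)^p\prod_i\bar P(Y_i).
$$
Since $\epsilon$ is arbitrary, we can take $r=o(p)$. ∎

## D Optimality

**Proof of Theorem 2.** *Upper bound.* For each $W$ satisfying Assumption 1, define
$$
T(W)=\max_{W'}\sum_iF_{W',W}(Y_i),
$$
where $W'$ ranges over the matrices that satisfy Assumption 1 and have $W\notin\mathcal W(W')$. Let $\widehat W$ minimize $T$, and report $\mathbb P(Z\in\cdot\mid X,\widehat W)$.

By Lemma C.2, each sum in $T(W_*)$ has nonpositive mean. For $W\notin\mathcal W(W_*)$, the sum with $W'=W_*$ has mean at least $\kappa s$. By Hoeffding's inequality, outside an event of probability at most $2^{Nq+1}e^{-\kappa^2s^2/(8p)}$, we have $T(W_*)<\kappa s/2<T(W)$ for all such $W$. In that case $\widehat W\in\mathcal W(W_*)$ and the loss is zero.

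*Lower bound.* We first find two designs with different oracle laws. In both, let every nonzero profile occur once, and give the remaining samples profile $0$. Each attribute then has $k_1=2^{q-1}$ ones and $k_0=N-k_1\ge k_1$ zeros. Give sample 1 the all-ones profile. Give sample 2 a profile with one zero in $W$, and a profile with two zeros in $W'$.

The likelihood ratio of $Z=(2,2,1,\dots,1)$ to $Z=(1,\dots,1)$ is a product over attributes. Its factor is
$$
\frac{N(N+1)}{3k_1(k_1-1)}\ \text{ where samples 1 and 2 agree},\qquad
\frac{N(N+1)}{6k_1k_0}\ \text{ where they differ}.
$$
These factors are unequal, so the two oracle laws are at a total variation distance $\delta_0>0$.

Put $\epsilon=\sqrt{s/p}$ and $b^\circ=(0,1,2,4,\dots,2^{q-1})$. Let $b_i^*=\pm\epsilon b^\circ$ with independent fair signs. If $c_0$ is small, every choice of signs has $\|b_i^*\|_1\le L$ and $S_p=p\epsilon^2=s$. Averaged over the signs, the $Y_i$ are i.i.d. with law
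$$
Q_W=\tfrac12\big(P_{W,\epsilon b^\circ}+P_{W,-\epsilon b^\circ}\big).
$$
Each $Q_W(y)$ is a smooth even function of $\epsilon$ that equals $2^{-N}$ at zero. Hence $Q_W(y)=2^{-N}+O(\epsilon^2)$, and likewise for $W'$. The Hellinger affinity therefore satisfies $\mathcal A=\sum_y\sqrt{Q_W(y)Q_{W'}(y)}\ge1-C\epsilon^4$.

Le Cam's two-point argument and Cauchy–Schwarz now give, for small $c_0$,
$$
\mathcal R_p(s)\ge\frac{\delta_0}2\sum_Y\min\big\{Q_W^{\otimes p}(Y),Q_{W'}^{\otimes p}(Y)\big\}\ge\frac{\delta_0}4\mathcal A^{2p}\ge\frac{\delta_0}4e^{-Cs^2/p}.\qquad∎
$$

## E Growing Sample Sizes

### E.1 Proof of Theorem 3

Write $\mathbf b=(b_1,\dots,b_p)$ and $R=p\log N+N$, and define
$$
\mathcal E(W,\mathbf b)=\sum_{n,i}\big\{\sigma(\theta_{b_i}(w^{(n)}))-\sigma(\theta_i^*(w_*^{(n)}))\big\}^2.
$$
We use the following consequence of Cauchy–Schwarz, valid for $\pi,\pi'\in[0,1]$:
$$
\sqrt{\pi\pi'}+\sqrt{(1-\pi)(1-\pi')}\le\sqrt{1-(\pi-\pi')^2}\le e^{-(\pi-\pi')^2/2}. \tag{9}
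$$

**Lemma E.1.** *In either case of Theorem 3, there is $C_0$ such that, for $N\ge3$, the set*
$$
\mathcal G=\Big\{(W,\mathbf b):\ \sum_i\|b_i\|_1^2\le C_0\,p\log N,\ \ \mathcal E(W,\mathbf b)\le C_0R\Big\}
$$
*satisfies $\mathbb E_*\mathbb P(\mathcal G^c\mid X,Y)\le3e^{-R}$. The constant $C_0$ does not depend on $N_0$ or $c$.*

**Proof of Theorem 3.** It suffices to treat $N_0\le N\le e^{cp}$, with $N_0$ large and $c$ small. In case (ii), Theorem 1(i) covers $N<N_0$. In case (i), the inequality $N\le p$ implies $N\le e^{cp}$ for all but finitely many $p$, which are absorbed in $C$.

*Step 1: the coefficients are close to the truth up to a symmetry.* Fix $(W,\mathbf b)\in\mathcal G$. For each $u$, some sample $n$ with true profile $u$ contributes at most $C_0R/(\rho N)$ to $\mathcal E$. Set $\varphi(u)=w^{(n)}$.

For $|x'|\le L$ and every real $x$, we have $|x-x'|\le C(1+|x|)\,|\sigma(x)-\sigma(x')|$. This follows from the mean value theorem when $|x|\le L+1$, and from $|\sigma(x)-\sigma(x')|\ge\sigma(L+1)-\sigma(L)$ otherwise. Cauchy–Schwarz therefore gives, for every $u$,
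$$
\sum_i\big|\theta_{b_i}(\varphi(u))-\theta_i^*(u)\big|\le\eta p,\qquad
\eta=C\Big(\frac{\log^2N}N+\frac{\log N}p\Big)^{1/2}. \tag{10}
$$
We can make $\eta$ as small as needed through the choice of $N_0$ and $c$.

If $\varphi$ were not a symmetry, Lemma C.1 would provide $u\ne v$ with
$$
\Delta p\le\sum_i\big(\theta_i^*(u)-\theta_i^*(v)\big)^2\le\frac L{\sqrt{\kappa_0}}\sum_i\operatorname{dist}(\theta_i^*,V_\varphi)\le\frac{2^qL\,\eta p}{\sqrt{\kappa_0}}.
$$
This is impossible for small $\eta$. Let $\mathcal B$ be the set of $\mathbf b$ for which (10) holds with some symmetry $\varphi$. Lemma E.1 now gives $\mathbb E_*\mathbb P(\mathbf b\notin\mathcal B\mid X,Y)\le3e^{-R}$.

*Step 2: such coefficients determine every profile.* Let $\ell_n(v;\mathbf b)$ be the log-likelihood of sample $n$ when it has profile $v$. Put $\gamma=\sigma'(L)^2\Delta/2$, so that $\sum_i\{\sigma(\theta_i^*(u))-\sigma(\theta_i^*(v))\}^2\ge2\gamma p$ for $u\ne v$. Let $\Omega$ be the event that
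$$
\ell_n(v;\mathbf b^*)-\ell_n(w_*^{(n)};\mathbf b^*)\le-\gamma p\qquad\text{for all }n\text{ and all }v\ne w_*^{(n)}.
$$
Markov's inequality for the square root of the likelihood ratio, together with (9), gives $\mathbb P_*(\Omega^c)\le N2^qe^{-\gamma p/2}$.

Suppose that $\Omega$ holds, that $\mathbf b\in\mathcal B$ with symmetry $\varphi$, and that $\eta\le\gamma/4$. The log-likelihood is 1-Lipschitz in each logit, so (10) yields
$$
\ell_n(\varphi(v);\mathbf b)-\ell_n(\varphi(w_*^{(n)});\mathbf b)\le-\gamma p/2\qquad\text{for }v\ne w_*^{(n)}.
$$
With uniform $\alpha_{j,h}$, changing one row of $W$ multiplies $\mathbb P(W\mid Z)$ by at most $N^q$. The same then holds for $\mathbb P(W\mid X)$. Conditioning on the other rows of $W$, we obtain
$$
\mathbb P\big(w^{(n)}\ne\varphi(w_*^{(n)})\mid\mathbf b,X,Y\big)\le(2N)^qe^{-\gamma p/2}.
$$
A union bound over $n$, together with (1), gives
$$
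\mathbb E_*\mathrm{TV}\le3e^{-R}+(2N)^{q+1}e^{-\gamma p/2}.
$$
This is at most $Ce^{-cp}$ when $N\le e^{cp}$ and $c\le\min\{1,\gamma/(2q+4)\}$. ∎

### E.2 Proof of the Auxiliary Lemma for Theorem 3

**Proof of Lemma E.1.** *Prior mass.* Both priors satisfy
$$
\mathbb P\big(\max_i\|b_i-b_i^*\|_1\le1/N\big)\ge N^{-Cp}. \tag{11}
$$
For the default prior, this follows from (4) and independence of the Gaussian rows.

For the Dirichlet process prior, restrict to $G=\mathbf 1$ and divide $\mathbb R^{q+1}$ into cubes of $\ell_1$-diameter $1/N$. The number $K$ of cubes meeting $\{\|b\|_1\le L\}$ is at most $N^C$, and each has $MH_0$-mass at least $N^{-C}$. Let $p_1,p_2,\dots$ count the $b_i^*$ in the occupied cubes. By the formula for Dirichlet moments, every row of $B$ falls in the cube of its $b_i^*$ with probability at least
$$
N^{-Cp}\frac{\prod_l(p_l-1)!}{(M+1)^p\,p!}\ge N^{-Cp}\{2(M+1)K\}^{-p}.
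$$
Here we used $\prod_lp_l\le2^p$ and $p!/\prod_lp_l!\le K^p$. This proves (11).

Let $\Lambda(W,\mathbf b)$ be the likelihood ratio to the truth. For $W=W_*$ and $\mathbf b$ as in (11), we have $\Lambda\ge e^{-p}$. By (1), the prior average of $\Lambda$ is therefore at least $e^{-C_1R}$ for every $Y$.

*Truncation.* Let $\mathcal S=\{\sum_i\|b_i\|_1^2\le C_2\,p\log N\}$. For large $C_2$, its complement has prior probability at most $e^{-(C_1+1)R}$. In case (ii) this probability is zero. In case (i) the claim follows from a chi-squared tail bound, since $R\le2p\log N$. As $\mathbb E_*\Lambda=1$, the expected posterior probability of $\mathcal S^c$ is at most $e^{-R}$.

*Likelihood bound.* The set $\mathcal S$ lies in a Euclidean ball of radius $(C_2\,p\log N)^{1/2}$ in $\mathbb R^{p(q+1)}$. It thus has a net of Euclidean mesh $N^{-1}\{p/(q+1)\}^{1/2}$ with at most $N^{Cp}$ points. Each $\mathbf b\in\mathcal S$ has a net point $\mathbf b'$ with $\sum_i\|b_i-b_i'\|_1\le p/N$. Replacing $\mathbf b$ by $\mathbf b'$ changes each of $\log\Lambda$ and $\mathcal E$ by at most $p$.

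There are at most $e^{C_3R}$ pairs $(W,\mathbf b')$, and (9) gives $\mathbb E_*\sqrt\Lambda\le e^{-\mathcal E/2}$ for each. By Markov's inequality and a union bound, with probability at least $1-e^{-R}$,
$$
\log\Lambda(W,\mathbf b)\le-\mathcal E(W,\mathbf b)+2(C_3+1)R+2p\qquad\text{for all }W\text{ and all }\mathbf b\in\mathcal S.
$$
On this event, the posterior probability of $\{\mathbf b\in\mathcal S,\ \mathcal E>C_0R\}$ is at most $e^{-R}$, provided $C_0\ge\max\{C_2,\,C_1+2C_3+5\}$. Adding the three error terms proves the lemma. ∎
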